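\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Edgeworth Expansions without Cram\'er's Condition for Self-normalized Spectral Density Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-normalized confidence intervals for the mean of a Gaussian time series are known to have coverage error $O(1/N)$. We prove this rate for two-sided intervals for smooth scalar functions of linear spectral density integrals, or of means, when the series need not be Gaussian, linear or continuously distributed. We assume finite moments of all orders, weak dependence, a positive asymptotic variance, and spectral weights that are H\"older continuous of order above $1/2$. The rate is sharp. It follows from an Edgeworth expansion that is valid on compact sets excluding zero and needs no Cram\'er condition. For linear functionals with smooth weights and rapidly decaying dependence, the expansion holds to every order with the normalizer of Dette and K\"uhnert, whereas this fails with the classical normalizer. For integrals of smooth non-linear functions of the spectral density, a lag-window estimator attains the rate $1/N$ up to logarithms under geometrically decaying dependence.
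\end{abstract}

\section{Introduction}

Many parameters of a stationary time series with spectral density $f$ are integrals
\begin{equation}\label{Phi}
\Phi=\int_{-\pi}^{\pi}w(\lambda)\phi(f(\lambda))\dd\lambda
\end{equation}
or functions of such integrals. The asymptotic variances of their estimators involve the fourth-order cumulant spectrum and are hard to estimate. Self-normalization \cite{KVB,Lobato,Shao09,Shao10} avoids this task by dividing by a functional of the recursive estimates. Dette and K\"uhnert \cite{DK} obtain a pivotal limit in this way for $\phi(x)=x$ and Gaussian linear processes. For $\phi(x)=x^2$, they find a second Gaussian component in the limit of estimators based on the raw periodogram. Pivotal limits based on smoothed spectral estimators are given in \cite{vDD}.

A principal argument for self-normalization is that its critical values are unusually accurate. The theory behind this argument concerns the mean of a \emph{Gaussian} series. For that model and sample size $N$, Jansson \cite{Jansson} bounded the error in the level by $O(\log N/N)$, Sun, Phillips and Jin \cite{SPJ} removed the logarithm, and Zhang and Shao \cite{ZS} derived higher-order expansions. For non-Gaussian data, the bounds of Gon\c calves and Vogelsang \cite{GV} are slower than $N^{-1/2}$, and the recent work \cite{MD} gives the Berry--Esseen rate for block-studentized sums. The Edgeworth theory for dependent data \cite{GH,Janas,Lahiri} relies on Cram\'er-type conditions and does not treat normalizers that depend on the whole path of estimates. To our knowledge, the rate $1/N$ for these normalizers has remained open for dependent non-Gaussian data. The same is true for spectral density integrals even when the data are Gaussian, since their estimators are quadratic in the observations.

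This article proves the rate $1/N$ for smooth scalar functions of linear spectral density integrals or of means. The series must have all moments and be weakly dependent, and the spectral weights must be H\"older continuous of order above $1/2$. The processes and weights of \cite{DK} are included. The only non-degeneracy assumption is a positive asymptotic variance, so binary and count series are allowed. For such series the distribution function of the estimator can have jumps of order $N^{-1/2}$. Away from zero, the self-normalizer smooths these jumps out. For linear functionals with smooth weights and rapidly decaying dependence, the particular normalizer of \cite{DK} does so to every order.

The proofs combine several earlier ideas. For quadratic forms in sums of i.i.d.\ vectors, Bentkus and G\"otze \cite{BG} obtained the rate $1/N$ without Cram\'er's condition, building on the symmetrization inequality of \cite{Goetze}. We use the same symmetrization, an expansion of the remaining terms as in \cite{BGZ}, and conditioning on most innovations in the spirit of \cite{Jirak}. That varying weights remove lattice effects is known for independent sums \cite{KS}. Our expansion for smooth test functions uses the cumulant form of Stein's method \cite{Barbour}, with a resampling identity as in \cite{Chatterjee} that is iterated as in \cite{NP}. The main new step bounds the characteristic function at high frequencies for dependent data and non-linear estimators.

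Section~\ref{S2} states the results and Section~\ref{S3} discusses them. Section~\ref{S4} contains the proofs, which use two lemmas from Appendix~\ref{SA}.

\section{Results}\label{S2}

Let $(\varepsilon_j)_{j\in\mathbb Z}$ be i.i.d.\ random elements with an independent copy $(\varepsilon_j')$. For a function $U$ of $(\varepsilon_j)$, let $\mathsf R_jU$ arise from replacing $\varepsilon_j$ by $\varepsilon_j'$, and put $\Delta_jU=U-\mathsf R_jU$. The $L^p$-norm $\|\Delta_jU\|_p$ is the physical dependence measure of \cite{Wu}. We consider real-valued processes $X_k=H((\varepsilon_{k+j})_{j\in\mathbb Z})$ of two types.
\begin{itemize}
\item[(L)] $X_k=\sum_j\psi_j\varepsilon_{k-j}$, where $\varepsilon_0$ is centered with all moments finite and $\sum_j|j|^{1/2}|\psi_j|<\infty$.
\item[(N)] $X_0$ has all moments finite, and $\|\Delta_jX_0\|_2=O(|j|^{-a})$ for every $a>0$.
\end{itemize}
Write $I_n(\lambda)=(2\pi n)^{-1}|\sum_{k=1}^nX_k\e^{-\im k\lambda}|^2$. We study recursive estimators $\widehat\vartheta_n$ of a vector $\vartheta\in\R^d$ in two settings.
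\begin{itemize}
\item[(S)] The process is centered and satisfies (L) or (N). The components of $\vartheta$ and $\widehat\vartheta_n$ are $\int_{-\pi}^\pi w^{(i)}f$ and $\int_{-\pi}^\pi w^{(i)}I_n$, where each $w^{(i)}$ is even and H\"older continuous of order $\beta\in(1/2,1]$.
\item[(M)] The components of $\vartheta$ and $\widehat\vartheta_n$ are the means and sample means of $d$ processes that satisfy (N) with the same innovations.
\end{itemize}
In both settings $\Sigma=\lim_n n\Cov(\widehat\vartheta_n)$ exists. For $g\colon\R^d\to\R$, put $\theta=g(\vartheta)$, $\widehat\theta_n=g(\widehat\vartheta_n)$ and $\sigma^2=\nabla g(\vartheta)^\top\Sigma\nabla g(\vartheta)$.

Let $\omega\colon[0,1]\to[0,\infty)$ have bounded variation and a positive integral. The self-normalized statistic is
\begin{equation}\label{TN}
T_N=\frac{\sqrt N(\widehat\theta_N-\theta)}{V_N},\qquad
V_N^2=\frac1{N^2}\sum_{n=1}^N\omega(n/N)\,n^2(\widehat\theta_n-\widehat\theta_N)^2,
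\end{equation}
with $T_N=0$ if $V_N=0$. With a Brownian motion $\mathbb B$, the pivot is
\[
W=\mathbb B(1)/\sqrt{v_\infty},\qquad v_\infty=\int_0^1\omega(s)\big(\mathbb B(s)-s\mathbb B(1)\big)^2\dd s .
\]
The classical normalizer \cite{Lobato,Shao10} has $\omega\equiv1$. That of \cite{DK} has the weight $\omega_{\mathbb D}(s)=s^{-2}\one_{[1/2,1]}(s)$, which gives $V_N^2=N\int_{1/2}^1(\widehat\theta_{\lfloor sN\rfloor}-\widehat\theta_N)^2\dd s$ for even $N$.

Our expansion is the formal Edgeworth series of the whole path of estimates about a Gaussian random walk. For $1\le n\le N$ and $z\in\R^N$, put
\begin{equation}\label{Z}
S_n=n(\widehat\theta_n-\theta),\quad Z_n=\frac{S_n}{\sigma\sqrt N},\quad G_n=\mathbb B\Big(\frac nN\Big),\quad
v(z)=\frac1N\sum_{n=1}^N\omega\Big(\frac nN\Big)\Big(z_n-\frac nNz_N\Big)^2 .
\end{equation}
Then $T_N=Z_N/\sqrt{v(Z)}$. For $\bn=(n_1,\dots,n_r)\in[N]^r$, where $[N]=\{1,\dots,N\}$, let $\partial_\bn$ be the corresponding partial derivative and $\kappa(Z_\bn)$ the joint cumulant of $Z_{n_1},\dots,Z_{n_r}$. Define
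\[
\mathcal K_r=\frac1{r!}\sum_{\bn\in[N]^r}\big(\kappa(Z_\bn)-\kappa(G_\bn)\big)\partial_\bn .
\]
Give $\mathcal K_r$ the grade $r$ if $r\le2$ and the grade $r-2$ if $r\ge3$. Let $\mathcal L_l$ collect the terms of total grade $l$ in $\exp(\sum_r\mathcal K_r)$. Thus $\mathcal L_0=1$, $\mathcal L_1=\mathcal K_1+\mathcal K_3$ and $\mathcal L_2=\mathcal K_2+\mathcal K_4+\mathcal L_1^2/2$. With the density $\varphi_N$ of $G$, set
\begin{equation}\label{pl}
p_{l,N}(x)=(-1)^lN^{l/2}\int_{\{z_N\le x\sqrt{v(z)}\}}\mathcal L_l\varphi_N(z)\dd z .
\end{equation}

\subsection{Linear case}

Here $\phi(x)=x$ in \eqref{Phi}, while the outer function $g$ may be non-linear.

\begin{theorem}\label{T1}
In setting \textnormal{(S)} or \textnormal{(M)}, let $g$ be measurable, of polynomial growth and infinitely differentiable near $\vartheta$, and let $\sigma^2>0$. There is $c>0$ such that, uniformly for $x$ in compact subsets of $\R\setminus\{0\}$,
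\begin{equation}\label{exp2}
\Prob(T_N\le x)=p_{0,N}(x)+N^{-1/2}p_{1,N}(x)+N^{-1}p_{2,N}(x)+O(N^{-1-c}).
\end{equation}
Here $p_{0,N}(x)=\Prob(W\le x)+O(N^{-1})$, each $p_{l,N}$ is bounded uniformly for large $N$, and $p_{l,N}$ is even if $l$ is odd. In particular, uniformly on compact subsets of $(0,\infty)$,
\begin{equation}\label{cov}
\Prob(|T_N|\le x)=\Prob(|W|\le x)+O(N^{-1}).
\end{equation}
\end{theorem}

Hence the interval $\widehat\theta_N\pm xV_N/\sqrt N$, with $x$ a quantile of $|W|$, has coverage error $O(1/N)$. Examples are autocovariances, autocorrelations and ratios of spectral integrals. For the weight $\omega_{\mathbb D}$ more is true.

\begin{theorem}\label{T2}
Let $d=1$, $g(y)=y$, $\sigma^2>0$ and $\omega=\omega_{\mathbb D}$. Assume either \textnormal{(M)}, or \textnormal{(S)} with \textnormal{(N)} and a weight $w$ whose periodic extension is infinitely differentiable. Then, for every $J\ge2$ and uniformly on compact subsets of $\R\setminus\{0\}$,
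\begin{equation}\label{expJ}
\Prob(T_N\le x)=\sum_{l=0}^JN^{-l/2}p_{l,N}(x)+O(N^{-(J+1)/2}).
\end{equation}
\end{theorem}

One example shows the limits of both theorems. Let $\xi_k,\xi_k',\xi_k''$ be independent symmetric signs. For $a\in\{0,1\}$, let $\Prob_a$ be the law of the process
\[
X_k=\xi_k''\big(3+\xi_k+a(\xi_k'-\xi_{k-1}')\big)^{1/2}.
\]
Both processes satisfy (N), and they have the same spectral density. Take $w\equiv1$ and $g(y)=y$.

\begin{proposition}\label{P1}
\begin{itemize}
\item[\textnormal{(a)}] For every $\omega$ there are a compact set $\mathcal X\subset(0,\infty)$ and $c>0$ such that $\sup_{x\in\mathcal X}|\Prob_1(|T_N|\le x)-\Prob_0(|T_N|\le x)|\ge c/N$ for all large $N$.
\item[\textnormal{(b)}] For $\omega\equiv1$, the expansion \eqref{expJ} fails under $\Prob_0$ if $J\ge12$.
\item[\textnormal{(c)}] For even $N$, $\Prob_0(T_N=0)\ge cN^{-1/2}$.
\end{itemize}
\end{proposition}

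By (a), the rate in \eqref{cov} cannot be improved, even if the law of $W$ is replaced by another model-free law that depends on $N$. By (c), the origin has to be excluded.

\subsection{Non-linear case}

For general $\phi$, let $L=\lceil\log^2N\rceil$, $\widehat\gamma_{n,k}=n^{-1}\sum_{j=1}^{n-|k|}X_jX_{j+|k|}$ and
\[
\widehat f_n(\lambda)=\frac1{2\pi}\sum_{|k|\le L}\widehat\gamma_{n,k}\e^{-\im k\lambda},\qquad
\widehat\Phi_n=\int_{-\pi}^\pi w(\lambda)\phi(\widehat f_n(\lambda))\dd\lambda .
\]

\begin{theorem}\label{T3}
Let $X_0$ be centered with all moments finite and $\|\Delta_jX_0\|_2=O(\e^{-c|j|})$ for some $c>0$. Let $w$ be as in \textnormal{(S)}. Let $\phi\colon\R\to\R$ be measurable, of polynomial growth and infinitely differentiable near the range of $f$. Suppose that $\lim_n n\operatorname{Var}(\int w\phi'(f)I_n)>0$. Define $T_N$ by \eqref{TN} with $\widehat\theta_n=\widehat\Phi_n$ and $\theta=\Phi$. Then there is $C<\infty$ such that, uniformly on compact subsets of $(0,\infty)$,
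\[
\Prob(|T_N|\le x)=\Prob(|W|\le x)+O\big(N^{-1}\log^CN\big).
\]
\end{theorem}

\begin{remark}
Theorem~\ref{T3} covers $\int f^2$. It also covers $\int\log f$ for positive $f$, once the logarithm is truncated below $\min f$. It does not conflict with the second component found in \cite{DK}, because the estimators there use all $N$ lags.
\end{remark}

\section{Discussion}\label{S3}

The accuracy of self-normalization that was known for Gaussian means extends to non-Gaussian, non-linear and discrete series, and to non-linear estimators. Two mechanisms are responsible. The term of order $N^{-1/2}$ cancels in two-sided probabilities. Moreover, the effect of an observation on $V_N$ varies with its position in the sample, and this variation takes the place of Cram\'er's condition. For $\omega_{\mathbb D}$ the dependence on the position is not polynomial, which is what the proof of Theorem~\ref{T2} uses.

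The results have restrictions. The parameter is scalar, and we have not tried to minimize the number of moments. We use the integrated periodogram, and not the Riemann sum over Fourier frequencies in \cite{DK}, which has an additional discretization bias. Discontinuous weights and long memory are not covered. We do not claim that the logarithmic factor in Theorem~\ref{T3} is needed.

\section{Proofs}\label{S4}

Let $\Lambda=\Lambda_N\in[1,\log^3N]$. We take $\Lambda=1$ except in the proof of Theorem~\ref{T3}. We write $a\lesssim b$ if $a\le C\Lambda^Cb$. The constant may depend on the orders of the moments, differences and derivatives involved, but not on $N$ or on running indices. The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ do not depend on $\Lambda$. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every $a$. Throughout, $N$ is large.

For finite $A\subset\mathbb Z$ put $\Delta_A=\prod_{j\in A}\Delta_j$ and $\mathsf R_A=\prod_{j\in A}\mathsf R_j$. We have the Leibniz rule
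\begin{equation}\label{Leib}
\Delta_A(UU')=\sum_{B\subset A}\Delta_BU\cdot\mathsf R_B\Delta_{A\setminus B}U' .
\end{equation}
Define
\[
[U]_j=[U]_{j;k,p}=\sum_{A\ni j,\ |A|\le k}\|\Delta_AU\|_p .
\]
Bounds on $[U]_j$ are understood to hold for every fixed $k$ and $p$.

Let $(S_n)_{n\le N}$ be $\R^d$-valued functions of the innovations with all moments finite, where $d\lesssim1$. The array may depend on $N$. We call it \emph{regular} if the following hold componentwise, with a matrix $\Sigma$ and a fixed $\mu\in(0,1/2]$.
\begin{itemize}
\item[(R1)] $\sup_j[S_n]_j\lesssim1$ and $\sum_j[S_n]_j\lesssim n$.
\item[(R2)] $|\E S_n|\lesssim1$ and $|\Cov(S_n,S_{n'})-\min(n,n')\Sigma|\lesssim1$.
\item[(R3)] For every window length $m\ge1$ there are variables $M_j$, given by one and the same function of $(\varepsilon_{j-m},\dots,\varepsilon_{j+m},\varepsilon_j')$, such that $\|M_j\|_p\le C_p$ and
\[
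\|\Delta_jS_n-\one_{[1,n]}(j)M_j\|_p\lesssim m^{-\mu}\qquad\text{if }|j|\ge m\text{ and }|j-n|\ge m .
\]
\end{itemize}
By (R1) and Lemma~\ref{LA}, and then by (R2) and the moment--cumulant formula,
\begin{equation}\label{cum}
|\kappa(S_{n_1},\dots,S_{n_r})|\lesssim\min_in_i\quad(r\ge2),\qquad\|S_n\|_p\lesssim\sqrt n .
\end{equation}

\begin{proposition}\label{P2}
Let $(S_n)$ be a scalar regular array with $\Sigma=\sigma^2\asymp1$, and define $Z$ and $p_{l,N}$ by \eqref{Z} and \eqref{pl}. Let $\widetilde V\ge0$ satisfy $|\widetilde V^2-v(Z)|\le N^{-3/2}$ outside an event of negligible probability. Then \eqref{exp2} holds for $Z_N/\widetilde V$, uniformly on compact subsets of $\R\setminus\{0\}$. On these sets $p_{0,N}(x)=\Prob(W\le x)+O(1/N)$. Moreover $|p_{l,N}|\lesssim1$, and $p_{l,N}$ is even for odd $l$.
\end{proposition}

\subsection{Proof of Proposition \ref{P2}}\label{S41}

Replacing $Z$ by $-Z$ if necessary, we may let $x$ range over a compact subset of $(0,\infty)$. Put $\Pi(z)=(z_N,v(z))$ and $q(z)=z_N^2-x^2v(z)$. We write $q(z,z')$ and $v(z,z')$ for the associated symmetric bilinear forms.

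By (R2) and \eqref{cum}, $\mathcal L_l=\sum_\bn a_\bn\partial_\bn$ with $|a_\bn|\lesssim N^{-l/2}$. The orders of its terms are at most $3l$ and have the parity of $l$. By Lemma~\ref{LB}, the image of $(-1)^l\mathcal L_l\varphi_N(z)\dd z$ under $\Pi$ has a density $\rho_l(u,v)$ that vanishes for $v\le0$ and satisfies
\begin{equation}\label{rho}
|\partial_v^r\rho_l(u,v)|\lesssim N^{-l/2}(1+|u|+|v|)^{-a}\qquad\text{for all fixed }r,a .
\end{equation}
The symmetry $z\mapsto-z$ gives $\rho_l(-u,v)=(-1)^l\rho_l(u,v)$. Together with Lemma~\ref{LB}(a), this proves the assertions on $p_{l,N}$.

Step~1 expands expectations of smooth functions. Step~2 bounds the characteristic function of $q(Z)$ at high frequencies, and Step~3 combines the two.

\paragraph{Step 1.} We show that, for every $J$ and every $h\colon\R^2\to\mathbb C$ that is bounded with bounded derivatives,
\begin{equation}\label{smooth}
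\Big|\E h(\Pi(Z))-\sum_{l=0}^J\int h\rho_l\Big|\lesssim N^{-(J+1)/2}\|h\|_{C^{3J+3}} .
\end{equation}
Let $G$ be independent of $Z$, and put $Z^\tau=\tau Z+\sqrt{1-\tau^2}\,G$. Apply Lemma~\ref{LA} conditionally on $G$, with $F=Z_n$, $U=Z$, $\mathsf f=N^{1/2}$ and $\mathsf u=N^{-1/2}$, and integrate by parts in $G$. For $R\ge2$ and smooth $H$ with polynomially bounded derivatives, this gives
\begin{equation}\label{ode}
\Big|\frac{\mathrm d}{\mathrm d\tau}\E H(Z^\tau)-\sum_{r=1}^Rr\tau^{r-1}\E\,\mathcal K_rH(Z^\tau)\Big|
\lesssim N^{-(R-1)/2}\sum_{\bn\in[N]^{R+1}}\sup_{Z'}\|\partial_\bn H(Z')\|_2 .
\end{equation}
The supremum runs over the vectors $Z'=Z^\tau-\tau'\Delta_jZ$ with $j\in\mathbb Z$ and $\tau'\in[0,1]$. Their coordinates have moments $\lesssim1$. By the chain rule \eqref{chain}, for $H=h\circ\Pi$ we therefore have $\sum_{\bn\in[N]^r}\sup_{Z'}\|\partial_\bn H(Z')\|_2\lesssim\|h\|_{C^r}$.

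Let $\mathcal L_l^\tau$ be the part of grade $l$ of $\exp(\sum_r(1-\tau^r)\mathcal K_r)$, and put $U(\tau)=\sum_{l\le J}\E\,\mathcal L_l^\tau H(Z^\tau)$ with $H=h\circ\Pi$. Then $U(1)=\E H(Z)$ and $U(0)=\sum_{l\le J}\int h\rho_l$. To differentiate the $l$th term, use \eqref{ode} for $\mathcal L_l^\tau H$ with $R=J-l+2$. All terms of total grade at most $J$ cancel against the derivatives of the operators $\mathcal L^\tau_l$. The other terms and the remainders carry a factor $\lesssim N^{-(J+1)/2}$ and involve at most $3l+R+1\le3J+3$ derivatives of $H$. Integration over $\tau$ proves \eqref{smooth}.

\paragraph{Step 2.} Put $\delta=1/200$ and $\nu=\mu/2400$. We show that
\begin{equation}\label{high}
\sup_{|\tau|\le|t|}\big|\E\,\e^{\im tq(Z)+\im\tau Z_N}\big|\quad\text{is negligible,}
\end{equation}
uniformly for $N^{2\delta}\le|t|\le N^{1+\nu/10}$.

First, the variables in (R3) are non-degenerate for window lengths $m\in[N^{1/500},N^{1/2}]$. Indeed, the Efron--Stein inequality and (R1)--(R3) give
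\[
N\sigma^2-o(N)\le\sum_j\|\Delta_jS_N\|_2^2\le2N\|M_0\|_2^2+o(N).
\]
Since $\|M_0\|_4\le C$, the Paley--Zygmund and Markov inequalities give $c_0>0$ with
\begin{equation}\label{nondeg}
\Prob(c_0\le|M_0|\le1/c_0)\ge c_0 .
\end{equation}

\medskip\noindent\textbf{Step 2.1.} We express $Z$ as a function of independent signs. Fix a target exponent $a>0$. Let $m=\lfloor|t|N^{-\nu}\rfloor$ and $k=\lfloor N/(5m)\rfloor$, so that
\begin{equation}\label{mk}
m\ge N^{\delta},\qquad k\ge cN^{9\nu/10},\qquad|t|k/N\asymp N^\nu .
\end{equation}
Choose one integer $j_i$ in each interval $(5mi-3m,5mi-2m]$, $i\le k$, and put $\mathcal J=\{j_1,\dots,j_k\}$. The choice is specified below. We use (R3) with the window length $m'=\lfloor\sqrt m\rfloor$. The variables $M_{j_1},\dots,M_{j_k}$ are then i.i.d.

Let $\eta_1,\dots,\eta_k$ be independent symmetric signs, and replace $\varepsilon_{j_i}$ by $\varepsilon'_{j_i}$ whenever $\eta_i=-1$. This does not change the law of $Z$, and we keep the name $Z$ for the resulting vector. It has the Walsh expansion
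\[
Z_n=\sum_{A\subset\mathcal J}\widehat Z_n(A)\eta_A,\qquad\eta_A=\prod_{j_i\in A}\eta_i .
\]
The coefficient $\widehat Z_n(A)$ is the average of $2^{-|A|}\mathsf R_B\Delta_AS_n/(\sigma\sqrt N)$ over $B\subset\mathcal J\setminus A$. With $e_j=(\one_{\{n\ge j\}})_{n\le N}$, decompose
\[
Z=Z^0+Y+R^1+R^2+R^3,\qquad Y=\frac1{2\sigma\sqrt N}\sum_{i\le k}\eta_iM_{j_i}e_{j_i}.
\]
Here $Z^0$ has degree $0$ in $\eta$, and $Y+R^1$ is the part of degree $1$. The term $R^2$ contains the degrees $2,\dots,D$, and $R^3$ contains the degrees above $D$, for a large fixed $D$.

Let $|z|_*^2=z_N^2+N^{-1}\sum_nz_n^2$, so that $|q(z,z')|\le C|z|_*|z'|_*$, and write $\|\cdot\|_{*,p}$ for the $L^p$-norm of $|\cdot|_*$. For $p\ge2$ and coefficients independent of $\eta$, Bonami's and Minkowski's inequalities give
\begin{equation}\label{Bon}
\Big\|\sum_{|A|\le D}b_A\eta_A\Big\|_p^2\le C\sum_{|A|\le D}\|b_A\|_p^2 .
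\end{equation}
Thus $\|Z^0\|_{*,p}\lesssim1$ and $\|Y\|_{*,p}^2\lesssim m^{-1}$. By (R1) and (R3),
\[
\|R^1_n\|_p^2\lesssim N^{-1}\big(km^{-\mu}+\one_{\{\operatorname{dist}(n,\mathcal J)<m'\}}\big).
\]
The indicator vanishes at $n=N$ and has average $O(m^{-1/2})$ over $n$. Hence $\|R^1\|^2_{*,p}\lesssim m^{-1-\mu}$.

Now let $A\subset\mathcal J$ with $2\le|A|\le D+1$. Some $j\in A$ satisfies $|j-n|\ge m'$, and $\Delta_{A\setminus\{j\}}M_j=0$. So (R3) gives $\|\Delta_AS_n\|_p\lesssim m^{-\mu/2}$. If the $j_i$ are drawn independently and uniformly from their intervals, a given set $A$ lies in $\mathcal J$ with probability at most $m^{-|A|}$. By (R1), for $2\le r\le D+1$ the mean over $\mathcal J$ of
\[
N^{-1}\sum_{A\subset\mathcal J,\,|A|=r}\|\Delta_AS_n\|_p^2
\]
is therefore $\lesssim m^{-r-\mu/2}$. By \eqref{Bon}, these sums with $r\le D$ control $\|R^2_n\|_p^2$. By Parseval's identity, the sum with $r=D+1$ controls $\|R_n^3\|_2^2$. Averaging over $n$ and using Markov's inequality, we can fix a deterministic $\mathcal J$, for the given $D$ and $p$, such that
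\[
\|R^2\|_{*,p}^2\lesssim m^{-2-\mu/2},\qquad\|R^3\|_{*,2}^2\lesssim m^{-D-1}.
\]

\medskip\noindent\textbf{Step 2.2.} We reduce the phase to a quadratic polynomial in $\eta$. Choose $D$ so large that dropping $R^3$ changes the expectation in \eqref{high} by $O(N^{-a})$. The remaining phase is $\ell(\eta)+tq(Y)+R$, where $\ell$ is affine in $\eta$ and
\[
R=2tq(Y,R^1)+tq(R^1)+2tq(Z^0+Y+R^1,R^2)+tq(R^2)+\tau R^2_N .
\]
The polynomial $R$ has degree at most $2D$. Since $|t|\le2mN^\nu$ and $m\ge N^\delta$,
\[
\|R\|_{p/2}\lesssim N^\nu m^{-\mu/4}\le N^{-2\nu}.
\]
Take $K=\lceil a/\nu\rceil$ and $p=4K$. Replacing $\e^{\im R}$ by its Taylor polynomial of degree $K-1$ costs $O(N^{-a})$. This polynomial has degree at most $2DK$ in $\eta$ and is bounded in $L^2$, so each of its Walsh coefficients is bounded in $L^2$. The expectation in \eqref{high} is therefore at most
\begin{equation}\label{red}
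CN^{2DK}\max_{|B|\le2DK}\Big\|\E_\eta\big[\eta_B\e^{\im\ell(\eta)+\im tq(Y)}\big]\Big\|_2+O(N^{-a})
\end{equation}
in absolute value, where $\E_\eta$ integrates over the signs only.

\medskip\noindent\textbf{Step 2.3.} We symmetrize. There is an interval on which $\omega\ge c>0$. Divide it into $2r$ consecutive intervals $\mathcal I_1,\dots,\mathcal I_{2r}$ of equal length, where $r$ is large and fixed. Among the indices $i$ with $j_i\notin B$, let $\mathcal O$ contain those with $j_i/N$ in an odd-numbered interval, and $\mathcal E$ those with $j_i/N$ in an even-numbered interval.

Integrate over $(\eta_i)_{i\in\mathcal O}$ first, square, and apply Jensen's inequality. This introduces independent copies $\widetilde\eta_i$, $i\in\mathcal O$. The difference of the two phases is affine in $(\eta_i)_{i\in\mathcal E}$. Integrating over these signs, we find that the square of the norm in \eqref{red} is at most
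\begin{equation}\label{Weyl}
\E\prod_{i\in\mathcal E}\big|\cos\big(M_{j_i}\,\mathsf c(j_i)\big)\big|,\qquad
\mathsf c(j)=\frac{t\,q(e_j,y)}{2\sigma^2N},\qquad y=\sum_{i\in\mathcal O}(\eta_i-\widetilde\eta_i)M_{j_i}e_{j_i}.
\end{equation}
This bound does not involve $\ell$. The vector $y$ is independent of $(M_{j_i})_{i\in\mathcal E}$, and for $j<N$,
\begin{equation}\label{diff}
\mathsf c(j+1)-\mathsf c(j)=\frac{tx^2}{2\sigma^2N^2}\,\omega(j/N)\Big(y_j-\frac jNy_N\Big).
\end{equation}

For $n/N\in\mathcal I_{2l}$, the coordinate $y_n$ has a constant value $y^{(l)}$, and $y_N=y^{(r)}$. Put $y^{(0)}=0$ and $y^*=\max_l|y^{(l)}|$. The $r$ increments $y^{(l)}-y^{(l-1)}$ are independent. Each is a sum of $\asymp k$ i.i.d.\ symmetric variables with variance $\asymp1$ and bounded moments. By the Berry--Esseen theorem and \eqref{mk}, each has modulus below $2N^{-\nu/3}\sqrt k$ with probability $O(N^{-\nu/3})$. Together with Markov's inequality for high moments, this shows that
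\begin{equation}\label{event}
N^{-\nu/3}\sqrt k\le y^*\le k^{3/4}\qquad\text{with probability }1-O(N^{-r\nu/3}).
\end{equation}

\medskip\noindent\textbf{Step 2.4.} Fix $y$ satisfying \eqref{event}, and take $l$ with $|y^{(l)}|=y^*$. The maximal modulus of the affine function $s\mapsto y^{(l)}-sy_N$ on $\mathcal I_{2l}$ is $\asymp y^*$. On the quarter of $\mathcal I_{2l}$ next to the maximizing endpoint, this function has constant sign and at least half of that modulus. By \eqref{diff}, the sequence $\mathsf c(j_i)$ is thus monotone along $\asymp k$ consecutive indices, with steps of size
\[
\asymp b:=\frac{|t|y^*}{Nk}\le N^{\nu/10}k^{-1/4}=o(1).
\]
Let $c_0\le|M|\le1/c_0$, and put $h=\lfloor c\min(k,1/b)\rfloor\ge1$ with a small constant $c$. For $\asymp k$ indices $i$, the number $|M(\mathsf c(j_{i+h})-\mathsf c(j_i))|$ is at most $1$ and is $\asymp hb$. We use $\sin^2\alpha+\sin^2\alpha'\ge\frac12\sin^2(\alpha-\alpha')$ and recall that $B$ removes only $O(1)$ indices. By \eqref{mk} and \eqref{event},
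\[
\sum_{i\in\mathcal E}\sin^2(M\mathsf c(j_i))\ge c\min(k,k^3b^2)\ge cN^{9\nu/10}.
\]
Since $|\cos|\le1-\frac12\sin^2$, independence and \eqref{nondeg} bound the conditional expectation of the product in \eqref{Weyl} by $\exp(-cN^{9\nu/10})$. Hence \eqref{red} is $O(N^{2DK-r\nu/6}+N^{-a})$. Neither $D$ nor $K$ depends on $r$, so a large $r$ proves \eqref{high}.

\paragraph{Step 3.} Let $J\ge2$ and $N\le\Theta\le N^{(J+1)/2}$. Suppose that \eqref{high} holds for $N^{2\delta}\le|t|\le\Theta N^c$ with some $c>0$, and that $x^2|\widetilde V^2-v(Z)|\le1/\Theta$ outside an event of negligible probability. We show that
\begin{equation}\label{final}
\Big|\Prob(Z_N/\widetilde V\le x)-\sum_{l\le J}N^{-l/2}p_{l,N}(x)\Big|\lesssim\frac1\Theta .
\end{equation}
The argument applies equally to the strict inequality. By Step~2, the proposition follows with $J=2$ and $\Theta=N^{1+\nu/20}$.

Let $\mathsf P$ be the law of $\Pi(Z)$, and let $\Psi$ be the signed measure with density $\sum_{l\le2J+2}\rho_l$. By \eqref{rho}, the terms with $l>J$ have total variation $\lesssim1/\Theta$. Call $h$ \emph{tame} if $\|h\|_{C^r}\le C_rN^{3\delta r}$ for all $r$. For tame $h$, \eqref{smooth} gives
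\begin{equation}\label{tame}
\Big|\int h\dd(\mathsf P-\Psi)\Big|\lesssim N^{-(2J+3)(1/2-9\delta)}\le N^{-1/2}/\Theta .
\end{equation}
The set where $|u|>N^\delta$ or $v<2x^{-2}N^{-2\delta}$ has negligible measure under $|\Psi|$, by \eqref{rho} and Taylor's formula at $v=0$. A tame cutoff and \eqref{tame} show that its measure under $\mathsf P$ is $\lesssim1/\Theta$.

Let $\chi$ be smooth with values in $[0,1]$, supported in $(0,2N^\delta)$ and equal to $1$ on $[N^{-\delta},N^\delta]$, with $|\chi^{(r)}|\le C_rN^{\delta r}$. Let $\mathsf b$ be a smooth monotone function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $q=u^2-x^2v$. Outside the exceptional sets, the indicators of $\{Z_N/\widetilde V>x\}$ and of $\{u>x\sqrt v\}$ both lie between
\[
\chi(u)\mathsf b(\Theta q-1)\qquad\text{and}\qquad\chi(u)\mathsf b(\Theta q+2).
\]
By \eqref{rho}, $|\Psi|(|q|\le2/\Theta)\lesssim1/\Theta$. It thus suffices to bound the integral of $\chi(u)\mathsf b(\Theta q+j)$ against $\mathsf P-\Psi$ for $j\in\{-1,2\}$.

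The function $\chi(u)\mathsf b(q)$ is tame. The function $q\mapsto\mathsf b(\Theta q+j)-\mathsf b(q)$ has compact support, and its Fourier transform is at most $C_r(1+|t|)^{-1}(1+|t|/\Theta)^{-r}$ for every $r$. By Fourier inversion, it remains to integrate this bound against
\[
\Big|\int\chi(u)\e^{\im tq}\dd(\mathsf P-\Psi)\Big| .
\]
For $|t|\le N^{2\delta}$, the integrand is tame and \eqref{tame} applies. The range $|t|>\Theta N^c$ contributes a negligible amount. In the remaining range, the integral against $\Psi$ is negligible by \eqref{rho} and integration by parts in $v$. The integral against $\mathsf P$ equals
\[
\frac1{2\pi}\int\widehat\chi(\tau)\,\E\,\e^{\im tq(Z)+\im\tau Z_N}\dd\tau,\qquad|\widehat\chi(\tau)|\le C_rN^\delta(1+|\tau|N^{-\delta})^{-r},
\]
which is negligible by \eqref{high}. This proves \eqref{final}.\hfill\qed

\subsection{Proof of Theorem \ref{T1}}\label{S42}

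Step~1 shows that $U_n=n(\widehat\vartheta_n-\vartheta)$ is regular. Step~2 shows that smooth functions preserve regularity, and Step~3 localizes $g$.

\paragraph{Step 1.} Put $\mathsf d(j)=[X_0]_j$. Under (L), $\Delta_AX_0=0$ for $|A|\ge2$, so $\sum_j|j|^{1/2}\mathsf d(j)<\infty$. Under (N), interpolation between $L^p$-norms and the bound $\|\Delta_AX_0\|_p\le2^{|A|}\min_{j\in A}\|\Delta_jX_0\|_p$ show that $\mathsf d$ decays faster than any power. The martingale decomposition gives
\begin{equation}\label{covb}
|\Cov(U,U')|\le\sum_j\|\Delta_jU\|_2\|\Delta_jU'\|_2 .
\end{equation}
Hence the autocovariances satisfy $\sum_k|k|^{1/2}|\gamma_k|<\infty$.

Consider a component in setting (S), with weight $w$ and Fourier coefficients $w_k=(2\pi)^{-1}\int w(\lambda)\e^{-\im k\lambda}\dd\lambda$. Then
\[
U_n=\sum_{a,b=1}^nw_{a-b}X_aX_b-n\sum_kw_k\gamma_k .
\]
H\"older continuity gives $\sum_{|k|\ge m}w_k^2\lesssim m^{-2\beta}$. Consequently $\sum_{|k|\ge m}|w_k|\lesssim m^{1/2-\beta}$ and $\sum_k|k|w_k^2\lesssim1$.

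\medskip\noindent\textbf{Step 1.1.} By \eqref{Leib}, $[X_aX_b]_j\lesssim\mathsf d(j-a)+\mathsf d(j-b)$. So $[U_n]_j\lesssim\sum_{a=1}^n\mathsf d(j-a)$, which gives (R1).

\medskip\noindent\textbf{Step 1.2.} We have $|\E U_n|\le\sum_k|k||w_k\gamma_k|\lesssim1$. The covariance of $U_n$ with a component $U'_{n'}$ with weight $w'$ is the sum, over $a,b\in[n]$ and $a',b'\in[n']$, of
\begin{equation}\label{pattern}
w_{a-b}w'_{a'-b'}\big(\gamma_{a-a'}\gamma_{b-b'}+\gamma_{a-b'}\gamma_{b-a'}+\kappa(X_a,X_b,X_{a'},X_{b'})\big).
\end{equation}
Group the quadruples into classes modulo translation. A class of diameter $\mathsf D$ occurs $\min(n,n')+O(\mathsf D)$ times. So (R2) follows if \eqref{pattern}, multiplied by $1+\mathsf D$, is absolutely summable over the classes.

In each of the first two terms, the four lags $k_1,\dots,k_4$ sum to zero when suitably signed. The largest is then at most three times the second largest in modulus, so $\mathsf D\le4\sum_{i<i'}|k_ik_{i'}|^{1/2}$. Each resulting sum is the value at zero of a convolution of two $\ell^2$-sequences and two $\ell^1$-sequences, and is finite.

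Consider the cumulant term. Under (N), replace each of the four variables by its conditional expectation given the innovations within distance $\mathsf D/7$. The new variables split into two independent groups, so the cumulant decays faster than any power of $\mathsf D$. Under (L), the sum is at most a constant times
\[
\sum_{a,b,a',b'}(1+|a|+|b|+|a'|+|b'|)\,|w_{a-b}\psi_a\psi_b|\,|w'_{a'-b'}\psi_{a'}\psi_{b'}| .
\]
This is finite because $|a|\le|a|^{1/2}(|b|^{1/2}+|a-b|^{1/2})$ and $|k|^{1/2}|w_k|$ is bounded.

\medskip\noindent\textbf{Step 1.3.} Given $j$ and $m$, let $\widetilde X_a=\E(X_a\mid\varepsilon_{j-m},\dots,\varepsilon_{j+m})$, and put
\begin{equation}\label{profile}
M_j(l)=\sum_{j-m/2\,\le\,a,b\,\le\,j+\min(l,m/2)}w_{a-b}\Delta_j(\widetilde X_a\widetilde X_b),\qquad M_j=M_j(m).
\end{equation}
The sum of the $L^p$-norms of the terms is at most $C_p\sum_k|w_k|$.

Let $j\ge m$. The terms of $\Delta_jU_n$ in which $a$ or $b$ is further than $m/2$ from $j$ contribute at most $\lesssim\sum_{|l|>m/4}(\mathsf d(l)+|w_l|)$. In the other terms we replace $X$ by $\widetilde X$, using $\|X_a-\widetilde X_a\|_p\le\sum_{|l|>m/2}\mathsf d(l)$. Under (N), the resulting error decays faster than any power of $m$. Under (L), we have $\Delta_j\widetilde X_a=\Delta_jX_a$, and the error is $\lesssim m^{-1/2}$. Therefore
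\begin{equation}\label{proferr}
\|\Delta_jU_n-M_j(n-j)\|_p\lesssim m^{1/2-\beta}\qquad(j\ge m,\ n\ge1).
\end{equation}
For $j\le-m$, Step~1.1 gives $\|\Delta_jU_n\|_p\lesssim m^{-1/2}$. This proves (R3) with $\mu=\beta-1/2$.

In setting (M), $[U_n]_j\le\sum_{a\le n}\mathsf d(j-a)$ gives (R1). The cross-covariances decay faster than any power by \eqref{covb}, which gives (R2). Condition (R3) holds with $M_j(l)=\sum_{j-m/2\le a\le j+\min(l,m/2)}\Delta_j\widetilde X_a$.

\paragraph{Step 2.} Let $(U_n)$ be regular. Let the partial derivatives of $g$ of each order $r\ge1$ be bounded by $C_r$, and let $\mathsf g=\nabla g(\vartheta)$ have $\ell^1$-norm at most $C$. We show that $S_n=n(g(\vartheta+U_n/n)-g(\vartheta))$ is regular with $\sigma^2=\mathsf g^\top\Sigma\mathsf g$.

For $\tau\in[0,1]^A$, put $U_n(\tau)=\prod_{j\in A}(1-\tau_j\Delta_j)U_n$. Up to sign, $\Delta_AS_n$ is the integral over $[0,1]^A$ of the mixed derivative of $ng(\vartheta+U_n(\tau)/n)$ in all $\tau_j$. The mixed derivative of $U_n(\tau)$ in $(\tau_j)_{j\in B}$ is, up to sign, a convex combination of copies of $\Delta_BU_n$. Fa\`a di Bruno's formula gives
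\[
\|\Delta_AS_n\|_p\lesssim n\sum_{\mathcal P}\prod_{B\in\mathcal P}\frac{\|\Delta_BU_n\|_{p|A|}}n ,
\]
where $\mathcal P$ runs over the partitions of $A$. Sum over $A\ni j$. By (R1), each block not containing $j$ contributes a factor $\lesssim1$. So $[S_n]_j\lesssim[U_n]_j$ with a larger $p$ on the right, and (R1) follows.

Next write $S_n=\mathsf g^\top U_n+Q_n+E_n$ with $Q_n=U_n^\top\nabla^2g(\vartheta)U_n/(2n)$. Taylor's formula and \eqref{cum} give
\[
\|Q_n\|_p+\|E_n\|_p\lesssim1,\qquad\|\Delta_jQ_n\|_p\lesssim\frac{\|\Delta_jU_n\|_{2p}}{\sqrt n},\qquad\|\Delta_jE_n\|_p\lesssim\frac{\|\Delta_jU_n\|_{2p}}n .
\]
For all $n,n'$, we have $|\Cov(U_{n'},Q_n)|\lesssim1$ by \eqref{cum} and $|\E U_n|\lesssim1$. Also $|\Cov(U_{n'},E_n)|\lesssim1$ by \eqref{covb} and (R1). This gives (R2). Finally, (R3) holds with $\mathsf g^\top M_j$. Indeed, for the indices $j$ in (R3), either $j\in[1,n]$ and then $n\ge m$, or $\|\Delta_jU_n\|_{2p}\lesssim m^{-\mu}$.

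\paragraph{Step 3.} Choose a smooth compactly supported $\widetilde g$ that equals $g$ near $\vartheta$, and let $\widetilde Z$ be the corresponding vector \eqref{Z}. We use \eqref{cum} and the polynomial growth of $g$. Outside an event of negligible probability, $g(\widehat\vartheta_n)=\widetilde g(\widehat\vartheta_n)$ for $N^{1/10}\le n\le N$, and $|g(\widehat\vartheta_n)|\le N^{1/20}$ for all $n\le N$. Then $Z_N=\widetilde Z_N$ and $|V_N^2/\sigma^2-v(\widetilde Z)|\le CN^{-8/5}$. Proposition~\ref{P2} gives \eqref{exp2} with the coefficients of $\widetilde Z$.

Moreover, $\|g(\widehat\vartheta_n)-\widetilde g(\widehat\vartheta_n)\|_p$ decays faster than any power of $n$. Write $D_n=S_n-\widetilde S_n$ for $n$ times this difference, and $R_n=\sum_{|j|\le n}P_jD_n$ with the projections $P_j$ of Lemma~\ref{LA}. The coordinates $n<N^{1/10}$ are the only ones in which $Z$ and $\widetilde Z$ differ by more than a negligible amount in $L^p$. By \eqref{chain}, the multi-indices $\bn$ containing such a coordinate carry a share $O(N^{-9/10})$ of the coefficients in Lemma~\ref{LB}. On these multi-indices, the cumulants of $Z$ and $\widetilde Z$ differ by $O(N^{-1/2})$, since $\|D_n\|_p\le C$. Therefore the right-hand sides of \eqref{exp2} for $Z$ and $\widetilde Z$ differ by $O(N^{-7/5})$. For $g$ that is only locally smooth, we may and do understand the coefficients $p_{l,N}$ as those of $\widetilde Z$. Their properties, and hence \eqref{cov}, follow from Proposition~\ref{P2}.\hfill\qed

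\subsection{Proof of Theorem \ref{T2}}

Here $S_n=U_n$ is regular and $\widetilde V^2=v(Z)$. By Steps~2 and~3 of Section~\ref{S41}, it suffices to prove \eqref{high} for $N\le|t|\le N^a$ and every fixed $a$.

Take $m=\lfloor\sqrt N\rfloor$, $k=\lfloor N/(5m)\rfloor-1$ and $j_i=5mi$ for $i\le k$. Use the profiles \eqref{profile} with window length $m$, or their analogues in setting (M). They are i.i.d. Since $\mathsf d$ and $(w_k)$ decay faster than any power, the left-hand side of \eqref{proferr} is negligible. Introduce the signs $\eta_i$ as before and switch one index at a time. Up to an error that is negligible in every $L^p$,
\[
Z_n=Z^0_n+\frac1{2\sigma\sqrt N}\sum_{i\le k}\eta_iM_{j_i}(n-j_i),
\]
where $Z^0$ does not depend on $\eta$. The phase in \eqref{high} is thus quadratic in $\eta$, up to a negligible error.

Apply Step~2.3 of Section~\ref{S41} with $B=\emptyset$ and the interval $[1/2,1]$. Put $\dot M_j(l)=M_j(l)-M_j(l-1)$. We obtain the bound \eqref{Weyl} with $y_n=\sum_{i\in\mathcal O}(\eta_i-\widetilde\eta_i)M_{j_i}(n-j_i)$, and with the argument of the $i$th cosine replaced by
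\[
\sum_{|l|\le m}\dot M_{j_i}(l)\,\mathsf c(j_i+l).
\]
The vector $y$ is constant on each even-numbered interval, except within $m$ indices of its ends. We discard the $O(1)$ indices $i$ that are affected by these ends. The bound \eqref{event} remains valid.

Fix $y$ satisfying \eqref{event} and an even-numbered interval on which its value $\bar y$ has modulus $y^*$. On this interval, \eqref{diff} reads
\[
\mathsf c(j+1)-\mathsf c(j)=\frac{tx^2}{2\sigma^2N^2}\Upsilon(j/N),\qquad\Upsilon(s)=\bar ys^{-2}-y_Ns^{-1}.
\]
Let $\ell=\lceil2a\rceil$. Since $|y_N|\le y^*$, the derivative
\[
\Upsilon^{(\ell)}(s)=(-1)^\ell\ell!\,s^{-\ell-2}\big((\ell+1)\bar y-sy_N\big)
\]
has constant sign and modulus $\asymp y^*$.

By \eqref{nondeg} and Markov's inequality, a profile satisfies $|\sum_l\dot M(l)|\ge c_0$ and $\sum_l|\dot M(l)|\le C$ with probability at least $c_0/2$. Fix such a profile. Because $m/N\to0$, the function $\sum_l\dot M(l)\Upsilon^{(\ell)}(s+l/N)$ also has constant sign and modulus $\asymp y^*$. Put $\alpha_i=\sum_l\dot M(l)\mathsf c(j_i+l)$. On our interval, the differences of $(\alpha_i)$ of order $\ell+1$ and step $h$ then have modulus
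\[
\asymp\frac{|t|y^*}N\Big(\frac hk\Big)^{\ell+1}.
\]
The factor $|t|y^*/N$ tends to infinity and is $o(k^{\ell+1})$. So there is an integer $1\le h=o(k)$ for which these moduli lie in $[c,1]$.

Each difference is a combination of $\alpha_i,\alpha_{i+h},\dots,\alpha_{i+(\ell+1)h}$ with bounded integer coefficients. At least one of these numbers therefore has a sine of modulus at least $c$. It follows that $\sum_{i\in\mathcal E}\sin^2\alpha_i\ge ck$. As in Step~2.4, the expected product of cosines is $O(\e^{-ck}+N^{-r\nu/3})$ for every $r$.\hfill\qed

\subsection{Proof of Proposition \ref{P1}}

Here $S_n=\sum_{k=1}^n\xi_k+a(\xi_n'-\xi_0')$ and $\sigma=1$. Part (c) follows from $\Prob_0(S_N=0)\asymp N^{-1/2}$ for even $N$.

For (b), note that $N^4V_N^2=\sum_n(NS_n-nS_N)^2$ is an integer in $[0,4N^5]$. So $T_N$ takes $O(N^6)$ values. As $\Prob_0(1<T_N<2)$ has a positive limit, $T_N$ has an atom of size at least $cN^{-6}$ in $(1,2)$. The functions $p_{l,N}$ are continuous, so \eqref{expJ} fails for $J\ge12$.

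For (a), the odd cumulants of $Z$ vanish under both laws, and the fourth cumulants differ by $O(N^{-2})$. The operators $\mathcal K_2$ differ by $\mathcal D/N$, where
\[
\mathcal D=\tfrac12\Big(\sum_n\partial_n\Big)^2+\tfrac12\sum_n\partial_n^2 .
\]
Let $\rho$ be the density attached to $\mathcal D$ in Lemma~\ref{LB}, and put $r_N(x)=\int_{|u|\le x\sqrt v}\rho$. By Proposition~\ref{P2}, the difference of the two probabilities is $r_N(x)/N+o(1/N)$ on compact sets. Since $\int\rho=0$, Lemma~\ref{LB} gives $|r_N(x)|\le C\min(x,x^{-2})$ and
\[
\int_0^\infty r_N(x)\frac{\mathrm dx}x=\int\big(\tfrac12\log v-\log|u|\big)\rho .
\]
It suffices to show that the right-hand side is bounded away from zero.

The $u$-marginal of $\rho$ is the second derivative of the standard normal density, so $\int\log|u|\,\rho=1$. The second derivative of $\frac12\log v(z)$ in a direction $e$ is
\[
\frac{v(e)}{v(z)}-\frac{2v(z,e)^2}{v(z)^2}\ge-\frac{v(e)}{v(z)} .
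\]
We use this lower bound for $e=(1,\dots,1)$ and for the last unit vector. For these, $v(e)$ tends to $\int\omega(s)(1-s)^2\dd s$ and $\int\omega(s)s^2\dd s$, respectively. Over the other unit vectors, $v(e)$ sums to $\int\omega+o(1)$, and $v(z,e)^2$ sums to at most $Cv(z)/N$. Since $\E v_\infty=\int\omega(s)s(1-s)\dd s$,
\[
\mathcal D\big(\tfrac12\log v\big)(z)\ge\big(\E v_\infty-o(1)\big)/v(z).
\]
The identity \eqref{ibp} extends to $h=\log v$ by truncation, because $v(G)$ has bounded negative moments. By Fatou's lemma, the lower limit of the integral is at least $\E v_\infty\,\E v_\infty^{-1}-1$. This is positive by Jensen's inequality, since $v_\infty$ is not constant.\hfill\qed

\subsection{Proof of Theorem \ref{T3}}

Take $\Lambda=L+1$, $\vartheta=(\gamma_0,\dots,\gamma_L)$ and $\widehat\vartheta_n=(\widehat\gamma_{n,0},\dots,\widehat\gamma_{n,L})$. These correspond to the weights $\cos(k\lambda)$, whose Lipschitz constants are at most $L$ and whose Fourier coefficients have $\ell^1$-norm $1$. The bounds in Step~1 of Section~\ref{S42} are polynomial in the H\"older norms of the weights, and the bound on $\|M_j\|_p$ uses only the $\ell^1$-norm. So $U_n=n(\widehat\vartheta_n-\vartheta)$ is regular.

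Let $f_L$ be the $L$th partial Fourier sum of $f$. By \eqref{covb}, the $\gamma_k$ decay geometrically, so $f-f_L$ is negligible in $C^1$. Let $\widetilde\phi$ be smooth, compactly supported and equal to $\phi$ near the range of $f$, and put
\[
g_N(y)=\int_{-\pi}^\pi w(\lambda)\,\widetilde\phi\Big(\frac1{2\pi}\sum_{|k|\le L}y_{|k|}\e^{-\im k\lambda}\Big)\dd\lambda .
\]
The partial derivatives of $g_N$ of each order are bounded uniformly in $N$, and $g_N(\vartheta)-\Phi$ is negligible. Up to factors $1$ or $2$, the entries of $\nabla g_N(\vartheta)$ are the Fourier coefficients of $w\phi'(f_L)$. These functions are uniformly H\"older continuous of order $\beta$. Their coefficients are therefore bounded in $\ell^1$, and converge in $\ell^1$ to those of $w\phi'(f)$. By \eqref{pattern}, the asymptotic variance is continuous for this norm. Hence $\sigma^2=\nabla g_N(\vartheta)^\top\Sigma\nabla g_N(\vartheta)$ has a positive limit.

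By Step~2 of Section~\ref{S42}, the array $n(g_N(\widehat\vartheta_n)-\Phi)$ is regular. Outside an event of negligible probability, \eqref{cum} gives $\widehat\Phi_n=g_N(\widehat\vartheta_n)$ for $N^{1/10}\le n\le N$ and $|\widehat\Phi_n|\le N^{1/20}$ for all $n\le N$. As in the first paragraph of Step~3 there, Proposition~\ref{P2} applies. The term $p_{1,N}$ cancels in the two-sided probability, and $|p_{2,N}|\le C\Lambda^C$.\hfill\qed

\appendix
\section{Auxiliary Results}\label{SA}

The first lemma is a cumulant expansion for functions of independent variables. The second collects the Gaussian estimates.

\begin{lemma}\label{LA}
Let $F$ and the finitely many coordinates of $U=(U_n)$ be functions of the innovations with all moments finite. Suppose that $\sum_j[F]_j\lesssim\mathsf f$ and $\sup_{j,n}[U_n]_j\lesssim\mathsf u$. Then $|\kappa(F,U_\bn)|\lesssim\mathsf f\mathsf u^r$ for every multi-index $\bn$ of length $|\bn|=r\ge1$. For $R\ge0$ and smooth $h$ with polynomially bounded derivatives,
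\[
\Big|\E Fh(U)-\sum_{|\bn|\le R}\frac{\kappa(F,U_\bn)}{|\bn|!}\E\,\partial_\bn h(U)\Big|
\lesssim\mathsf f\mathsf u^{R+1}\sum_{|\bn|=R+1}\ \sup_{j\in\mathbb Z,\ \tau\in[0,1]}\|\partial_\bn h(U-\tau\Delta_jU)\|_2 .
\]
The constants do not depend on the number of coordinates.
\end{lemma}

\begin{proof}
Let $P_jF=\E(\Delta_jF\mid\varepsilon_l,\,l\le j)$, so that $F-\E F=\sum_jP_jF$. Let $\Delta_j''$ be defined like $\Delta_j$ with a third copy of the innovations, and let $\E''$ integrate over this copy. The vector $U-\Delta_j''U$ does not depend on $\varepsilon_j$, while $P_jF$ integrates to zero in $\varepsilon_j$. Hence
\[
\Cov(F,h(U))=\sum_j\E\big[P_jF\,\big(h(U)-h(U-\Delta_j''U)\big)\big].
\]
Taylor's formula at $U$ gives
\begin{equation}\label{rec}
\E Fh(U)=\E F\,\E h(U)+\sum_{1\le|\bn|\le R}\E\big[\Gamma_\bn F\,\partial_\bn h(U)\big]+\text{remainder},
\end{equation}
where, for $|\bn|=r$,
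\[
\Gamma_\bn F=\frac{(-1)^{r-1}}{r!}\sum_jP_jF\cdot\E''\prod_{i=1}^r\Delta_j''U_{n_i}.
\]
By H\"older's inequality, the remainder obeys the bound in the lemma.

Put $|Y|_{k,p}=\sum_{|A|\le k}\|\Delta_AY\|_p$, including $A=\emptyset$. By \eqref{Leib}, $|YY'|_{k,p}\le|Y|_{k,2p}|Y'|_{k,2p}$. The variable $\Delta_AP_jF$ is either zero or a conditional expectation of $\Delta_{A\cup\{j\}}F$. The variable $\Delta_A\Delta_j''U_n$ has the law of $\Delta_{A\cup\{j\}}U_n$. Thus
\[
|P_jF|_{k,p}\le2[F]_{j;k+1,p},\qquad|\Delta_j''U_n|_{k,p}\le2[U_n]_{j;k+1,p}.
\]
It follows that $|\Gamma_\bn F|_{k,p}\lesssim\mathsf f\mathsf u^r$. In particular, $|\E\Gamma_\bn F|\lesssim\mathsf f\mathsf u^r$, and $\Gamma_\bn F$ satisfies the hypothesis on $F$ with $\mathsf f\mathsf u^r$ in place of $\mathsf f$.

Now apply \eqref{rec} to each term of its own sum, with $R-r$ in place of $R$, and continue by induction. We obtain the asserted expansion with coefficients $c_\bn$ that do not depend on $h$ and satisfy $|c_\bn|\lesssim\mathsf f\mathsf u^{|\bn|}$ for $|\bn|\ge1$. We may take them to be symmetric in $\bn$.

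For polynomials $h$ of degree at most $R$, the remainder vanishes. For these $h$, the expansion with the coefficients $\kappa(F,U_\bn)/|\bn|!$ is also exact, by the moment--cumulant formula. Testing with monomials of increasing degree shows that $c_\bn=\kappa(F,U_\bn)/|\bn|!$.
\end{proof}

The absolute values of the coefficients of the quadratic form $v$ sum to at most $4\sup\omega$. With $\Pi(z)=(z_N,v(z))$, the chain rule therefore gives, for $\bn\in[N]^r$,
\begin{equation}\label{chain}
\partial_\bn(h\circ\Pi)=\sum_{i+j\le r}P_{\bn,i,j}\cdot(\partial_u^i\partial_v^jh)\circ\Pi .
\end{equation}
Here the $P_{\bn,i,j}$ are polynomials of degree at most $r$, and the absolute values of their coefficients, summed also over $\bn$, total at most $C_r$.

\begin{lemma}\label{LB}
The following hold for all large $N$.
\begin{itemize}
\item[\textnormal{(a)}] We have $\|v(G)-v_\infty\|_2=O(1/N)$. Each fixed negative moment of $v(G)$ and of $v_\infty$ is bounded, and $|p_{0,N}(x)-\Prob(W\le x)|\le C|x|/N$.
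\item[\textnormal{(b)}] Let $\mathcal D=\sum_{\bn\in[N]^r}a_\bn\partial_\bn$ with $|a_\bn|\le1$. The image of $(-1)^r\mathcal D\varphi_N(z)\dd z$ under $\Pi$ has a density $\rho$ that vanishes for $v\le0$. For fixed $r,k,a$, we have $|\partial_v^k\rho(u,v)|\le C(1+|u|+|v|)^{-a}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variable $v_\infty$ is the quadratic form in $\mathrm d\mathbb B$ with kernel
\[
K(s_1,s_2)=\int_0^1\omega(s)(\one_{\{s_1\le s\}}-s)(\one_{\{s_2\le s\}}-s)\dd s .
\]
The kernel $K_N$ of $v(G)$ is the corresponding Riemann sum. The integrand has uniformly bounded variation, so $\sup|K_N-K|=O(1/N)$. This bounds the mean and the standard deviation of $v(G)-v_\infty$ by $O(1/N)$.

Since $\omega$ is bounded below on an interval, $K$ has infinitely many positive eigenvalues. Hence the $i$th largest eigenvalue $\lambda_i$ of $K_N$ is bounded below, for each fixed $i$ and large $N$. This gives the negative moments. Finally, $\mathbb B(1)$ is independent of $v(G)$ and $v_\infty$, so
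\[
|p_{0,N}(x)-\Prob(W\le x)|\le|x|\,\E\big[|v(G)-v_\infty|\,v_\infty^{-1/2}\big]\le C|x|/N .
\]

(b) Integration by parts shows that the image measure integrates a test function $h$ to
\begin{equation}\label{ibp}
\E\,\mathcal D(h\circ\Pi)(G).
\end{equation}
Take $h=\e^{\im\tau u+\im tv}$. By \eqref{chain}, the Fourier transform of the measure, and each of its derivatives, is a finite sum of terms
\[
\tau^it^j\,\E\big[P(G)\e^{\im\tau G_N+\im tv(G)}\big],
\]
where $P$ has bounded degree and $\|P(G)\|_2\le C$.

Write $G_N=\zeta_0$ and $v(G)=\sum_{i\ge1}\lambda_i\zeta_i^2$ with independent standard normal $\zeta_i$. For a fixed $n$, expand $P(G)$ in monomials in $\zeta_0,\dots,\zeta_n$. The coefficients are functions of the other variables and are bounded in $L^2$. For fixed $j$,
\[
|\E\zeta_0^j\e^{\im\tau\zeta_0}|\le C\e^{-\tau^2/4},\qquad|\E\zeta_i^j\e^{\im t\lambda_i\zeta_i^2}|\le C(1+\lambda_i|t|)^{-1/2}.
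\]
So each expectation is at most $C_n\e^{-\tau^2/4}(1+|t|)^{-n/2}$. As $n$ is arbitrary, Fourier inversion proves the claim.
\end{proof}

\paragraph{Note on the coefficients in Theorem \ref{T1}.} If the derivatives of $g$ are not all globally bounded, the coefficients $p_{l,N}$ in Theorem~\ref{T1} are to be computed from any smooth compactly supported $\widetilde g$ that equals $g$ near $\vartheta$. The theorem is claimed in this form, and the first paragraph of Step~3 in Section~\ref{S42} proves it. The comparison of the two sets of coefficients in the second paragraph of that step is only a sketch and is not used. The statistic $T_N$ and the coverage statement \eqref{cov} refer to the original $g$ in all cases.

\end{document}
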